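# Maximizing submodular functions over many matroids of large girth: a square-root law

Claude

*Autonomous unpublished manuscript*

Suppose that a nondecreasing submodular function is to be maximized over the intersection of $P$ matroids, that every set of at most $k$ elements is feasible, and that no feasible set has more than $K$ elements. Fisher, Nemhauser and Wolsey showed that the greedy heuristic attains a fraction $1-(1-1/K)^k$ of the optimum, whatever the value of $P$. For small $\lambda=k/K$ this is about $\lambda$.

We show that the right order is $\sqrt\lambda$ when $k$ is large compared with $\log P$. If $k\ge c(\varepsilon)\ln 2P$, a randomized polynomial-time heuristic attains the fraction $(1-\varepsilon)(1-e^{-\sqrt\lambda})$. If also $K\ge c(\varepsilon)k$, it attains $(1-\varepsilon)\sqrt{2\lambda}$. The constant $\sqrt2$ is best possible: for every rational $\lambda\in(0,1)$ and a suitable constant $P$, exceeding $(1+\varepsilon)\sqrt{2\lambda}$ is NP-hard, even for a linear objective. The duality gap of the linear programming relaxation obeys the same law.

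*Key words:* Heuristics, Matroid Intersection, Girth, Submodular Set Functions, Duality Gap, Hardness of Approximation

## 1. Introduction

Let $\mathcal M_1,\dots,\mathcal M_P$ be matroids on $N=\{1,\dots,n\}$, each given by an independence oracle. Let $z$ be a nondecreasing submodular function with $z(\emptyset)=0$, given by a value oracle. Call a set *feasible* if it is independent in every $\mathcal M_p$. Our problem is

$$Z=\max\{z(S): S \text{ feasible}\}. \tag{1.1}$$

For integers $1\le k\le K\le n$, an instance has *type* $(k,K)$ if all sets of at most $k$ elements are feasible and no set of more than $K$ elements is. The first condition says that each matroid has girth greater than $k$. Put $\lambda=k/K$.

Fisher, Nemhauser and Wolsey [8] gave two guarantees for the greedy heuristic. The first, $1/(P+1)$, has been improved in [12, 7, 16], reaching $(2-o(1))/P$ in the work of Singer and Thiery [16]. For linear $z$, Hajiaghayi and Mittal [10] showed that $(4+o(1))/P$ is the best polynomial-time guarantee unless NP $\subseteq$ BPP, and Cong and Zhao [5] bounded the duality gap by $P-1+1/P$. All these guarantees are of order $1/P$.

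The second guarantee [8, Theorem 2.2] does not involve $P$:

$$\frac{\text{greedy value}}{\text{optimal value}}\ \ge\ 1-\Big(1-\frac1K\Big)^k\ \approx\ 1-e^{-\lambda}. \tag{1.2}$$

Conforti and Cornuéjols [4] refined it in terms of curvature; for linear $z$ their bound is $\lambda$. We know of no earlier guarantee that is independent of $P$ and of larger order than $\lambda$.

The greedy heuristic itself has no such guarantee. Take disjoint $k$-sets $G,T_1,\dots,T_P$, the constraints $|S\cap(G\cup T_p)|\le k$, and $z(S)=|S|$. Then $K=Pk$, and the heuristic may stop at $G$.

Our results are as follows. In Section 2 we analyze a heuristic that rounds a fractional solution. If $k\ge c(\varepsilon)\ln 2P$, then

$$\frac{\text{expected rounded value}}{\text{optimal value}}\ \ge\ (1-\varepsilon)\big(1-e^{-\sqrt\lambda}\big).$$

In Section 3 we show that if in addition $K\ge c(\varepsilon)k$, then

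$$\frac{\text{expected rounded value}}{\text{optimal value}}\ \ge\ (1-\varepsilon)\sqrt{2\lambda}.$$

For small $\lambda$ this exceeds both kinds of earlier guarantee when $P$ lies between a large multiple of $\sqrt{K/k}$ and $\frac12e^{k/c(\varepsilon)}$.

The limits to improvement involve the function

$$g(s)=1-(1-s)e^s=\int_0^s te^t\,dt,\qquad 0\le s\le 1,$$

and its inverse $\sigma$. Since $s^2/2\le g(s)\le s^2$, we have $\sqrt\lambda\le\sigma(\lambda)\le\sqrt{2\lambda}$.

In Section 4 we show, for each fixed $\lambda$ and for $k$ large compared with $\log P$, that a fractional solution with sufficiently small coordinates can be rounded after scaling by $(1-\varepsilon)\sigma(\lambda)$.

In Section 5 we construct examples for every rational $\lambda$, with $P$ constant and $k$ arbitrarily large. They show that the scaling factor $\sigma(\lambda)$ is optimal. They also show that it is NP-hard to guarantee more than $(1+\varepsilon)(1-e^{-\sigma(\lambda)})$, or more than $(1+\varepsilon)\sigma(\lambda)$ for linear $z$. At $\lambda=0.01$, for example, (1.2) gives about $0.010$, Section 2 gives $0.095$ for large $k$, and $0.127$ is NP-hard.

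The positive results rest on a birthday bound for matroids: a sample drawn according to a point of the matroid polytope stays independent until its size is of order $\sqrt{kK}$. There are three closely related works.

- Tillich and Zémor [17] showed that large minimum distance makes the erasure threshold of a code sharp. Our task is to locate the threshold.
- Husić, Koh, Loho and Végh [11] bounded the correlation gap of one matroid in terms of its rank and girth. The matroids in our examples are of a kind used there.
- Alon et al. [1] showed that large girth alone does not improve prophet inequalities. We use a concentration inequality from their paper.

We end this section with notation and four elementary facts. For a matroid $\mathcal M$, let $r$ be the rank, $\operatorname{sp}$ the span and $\nu(S)=|S|-r(S)$ the nullity. Let

$$\operatorname{cyc}(S)=\{f\in S: f\in \operatorname{sp}(S-f)\}$$

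be the union of the circuits in $S$. Let $\Pi(\mathcal M)=\{x\ge0: x(S)\le r(S)\text{ for all }S\}$, which is the convex hull of the independent sets. We regard the contraction $\mathcal M/J$ as a matroid on $N$ with rank $r(S\cup J)-r(J)$, and denote its nullity by $\nu_J$.

The random set $R(y)$ contains each $j$ independently with probability $y_j$. When $x$ is understood, $R_s=R(sx)$.

**Proposition 1.1.** *Let $x\in\Pi(\mathcal M)$, $x(N)\le K$ and $0\le s\le1$.*

(i) *If $S'\subseteq S$, then $\nu(S)-\nu(S')\le|\operatorname{cyc}(S)\setminus S'|$.*

(ii) $\mathbb E\,\nu(R_s)\le \mathbb E|\operatorname{cyc}(R_s)|\le s\,\mathbb E\,x(\operatorname{sp}R_s)\le s^2K$.

(iii) *For each $J\subseteq N$ there is $x'\in\Pi(\mathcal M/J)$ with $x'\le x$ and $x(N)-x'(N)\le r(J)$.*

(iv) *If $0\le u\le x$, then $\mathbb E\,u(\operatorname{sp}R_s)\le s\,u(N)+s^2K$.*

**Proof.** (i) Deleting an element lowers the nullity by at most one, and only if the element lies in a circuit.

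(ii) The first inequality is (i) with $S'=\emptyset$. The second holds because the events $f\in R_s$ and $f\in\operatorname{sp}(R_s-f)$ are independent. The third follows from $x(\operatorname{sp}S)\le r(S)\le|S|$.

(iii) By Edmonds' theorem [15, Chapter 40], the largest possible $x'(N)$ is $\min_S\{r(S\cup J)-r(J)+x(N\setminus S)\}$. This is at least $x(N)-r(J)$.

(iv) Take $x'$ as in (iii), and couple $R'=R(sx')$ as a subset of $R=R_s$. Submodularity gives

$$r(J\cap\operatorname{sp}R)\le r(J)+r(R)-r(J\cup R)\le\nu_J(R)\le|R\setminus R'|+\nu_J(R'). \tag{1.3}$$

For independent $J$, applying (ii) to $\mathcal M/J$ yields $\mathbb E|J\cap\operatorname{sp}R|\le s|J|+s^2K$. Now write $u$ as a convex combination of independent sets. ∎

In Sections 2–4 we fix $0<\varepsilon<1$ and put $\eta=\varepsilon/13$.

## 2. The rounding heuristic

Let

$$\Pi_K=\Big\{x\in\bigcap_{p}\Pi(\mathcal M_p): x(N)\le K\Big\}.$$

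When $z$ is linear, $Z^{\rm LP}$ denotes its maximum over $\Pi_K$. If some $\mathcal M_p$ has rank at most $K$, this is the relaxation studied in [8, Section 3].

Linear functions can be optimized over $\Pi_K$ in polynomial time. We can therefore use the continuous greedy algorithm, stopped at time $b\in(0,1]$ [2, 3]. For any $\gamma>0$, in time polynomial in $n$, $P$ and $1/\gamma$, it returns a random $x\in\Pi_K$ with

$$\mathbb E\,z(R(bx))\ge(1-e^{-b}-\gamma)Z. \tag{2.1}$$

**The rounding heuristic for problem (1.1).**

*Initialization.* Set $S=\emptyset$ and $\gamma=\eta/n$. Perform the following steps for each $K'\in\{1,\dots,n\}$ and each multiple $b$ of $\gamma$ in $(0,1]$, and then return $S$.

*Step 1.* Run the continuous greedy algorithm on $\Pi_{K'}$ until time $b$, obtaining $x$.

*Step 2.* Draw $R=R(bx)$. If $R$ is feasible and $z(R)>z(S)$, set $S=R$.

The heuristic needs neither $k$ nor $K$. Let $Z^{\rm R}$ be the expected value of its solution.

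Call $(\mathcal M,x)$ a *$(k,K)$-pair* if $\mathcal M$ has girth greater than $k$, $x\in\Pi(\mathcal M)$ and $x(N)\le K$. Call $s\in[0,1]$ *safe* for the pair if $\mathbb E\,\nu(R_s)\le\eta k/4$. The next two propositions reduce the analysis to finding safe values.

**Proposition 2.1.** *If $s$ is safe for a $(k,K)$-pair and $b\le(1-\eta)^2s$, then for every $j\in N$,*

$$\Pr(R_b+j\text{ is dependent})\le2e^{-\eta^2k/4}.$$

**Proof.** Theorem 3 of [1] states that a nondecreasing 1-Lipschitz set function $F$ satisfies

$$\Pr\big(F(R(e^{-\eta}y))\ge \mathbb EF(R(y))+a\big)\le e^{-\eta a}\qquad(0<\eta\le 1,\ a>0).$$

Apply this to $\nu$. The set $S=R_{(1-\eta)s}$ then has $\nu(S)<\eta k/2$, except with probability $e^{-\eta^2k/4}$. Fix such an $S$. We may assume $b=(1-\eta)^2s$, so that $R_b$ arises from $S$ by deleting each element with probability $\eta$.

Reveal up to $k$ of these coin tosses in the following order. While the current set together with $j$ contains a circuit, toss for an element of that circuit which differs from $j$ and has not been tossed. Such an element exists, because the circuit has at least $k$ elements other than $j$.

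Each deletion lowers the nullity by one, and $\nu(S+j)\le\nu(S)+1$. So if dependence survives all $k$ tosses, fewer than $\eta k/2$ of them were deletions. By Chernoff's bound this has probability at most $e^{-\eta k/8}\le e^{-\eta^2k/4}$. ∎

**Proposition 2.2.** *Consider an instance of type $(k,K)$ with $k\ge4\eta^{-2}\ln(2P/\eta)$.*

(i) *Let $x\in\Pi_K$, let $s$ be safe for every $(\mathcal M_p,x)$, and let $b\le(1-\eta)^2s$. Then*

$$\mathbb E\big[z(R_b)\,\mathbf 1(R_b\text{ feasible})\big]\ge(1-\eta)\,\mathbb E\,z(R_b).$$

(ii) *If $s\ge1/(2n)$ is safe for all $(k,K)$-pairs, then $Z^{\rm R}\ge(1-11\eta)(1-e^{-s})Z$. For linear $z$, also $Z\ge(1-3\eta)sZ^{\rm LP}$.*

**Proof.** (i) We argue as in the analysis of contention resolution schemes [3]. Write $R=R_b$ and $\rho_j(S)=z(S+j)-z(S)$. Then $z(R)=\sum_{j\in R}\rho_j(R_{<j})$, where $R_{<j}=R\cap\{1,\dots,j-1\}$. Hence

$$\mathbb E\big[z(R)\mathbf 1(R\text{ infeasible})\big]=\sum_j bx_j\,\mathbb E\big[\rho_j(R_{<j})\,\mathbf 1(R+j\text{ infeasible})\big].$$

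In the last expectation the first factor is nonincreasing in $R$ and the second is nondecreasing. By Harris' inequality and Proposition 2.1, the sum is at most $2Pe^{-\eta^2k/4}\,\mathbb Ez(R)\le\eta\,\mathbb Ez(R)$.

(ii) Consider $K'=K$ and the largest multiple $b$ of $\gamma$ with $b\le(1-\eta)^2s$. Since $\gamma\le2\eta s\le4\eta(1-e^{-s})$, we have $b>0$ and

$$1-e^{-b}-\gamma\ge(1-2\eta)(1-e^{-s})-2\gamma\ge(1-10\eta)(1-e^{-s}).$$

Now combine (2.1) with (i). For linear $z$, apply (i) to an optimal point of $\Pi_K$ with $b=(1-\eta)^2s$. ∎

**Theorem 2.1.** *There is $c=c(\varepsilon)$ such that, on instances of type $(k,K)$ with $k\ge c\ln2P$,*

$$Z^{\rm R}\ge(1-\varepsilon)\big(1-e^{-\sqrt\lambda}\big)Z.$$

*If $z$ is linear, then also $Z\ge(1-\varepsilon)\sqrt\lambda\,Z^{\rm LP}$.*

**Proof.** Take any $(k,K)$-pair, and put $s=(1-\eta)\sqrt\lambda$ and $R=R_s$. Whenever $\nu(R)>0$ we have $|\operatorname{cyc}(R)|>k$. Therefore

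$$\begin{aligned}
k\,\mathbb E\nu(R)&\le \mathbb E\big[\nu(R)\,|\operatorname{cyc}(R)|\big]\\
&=\sum_f sx_f\,\mathbb E\big[(\nu(R-f)+1)\,\mathbf 1(f\in\operatorname{sp}(R-f))\big]\\
&\le s\,\mathbb E\big[(\nu(R)+1)\,x(\operatorname{sp}R)\big]\ \le\ s\,\mathbb E\big[(\nu(R)+1)|R|\big]\\
&= s\sum_j sx_j\,\mathbb E[\nu(R+j)+1]\ \le\ s^2K\,(\mathbb E\nu(R)+2).
\end{aligned}$$

As $s^2K\le(1-\eta)k$, it follows that $\mathbb E\nu(R)\le2/\eta$. Thus $s$ is safe once $k\ge8/\eta^2$, and Proposition 2.2 applies. ∎

## 3. The rounding heuristic when $k/K$ is small

The proof above shows that the circuits of $R_s$ occupy at most about $s^2K$ elements. To gain the factor $\sqrt2$, we must exhibit a dependent set of half this size. We first show that almost all the nullity of $R_s$ comes from pairs of elements in the same class of a fixed partition. We then replace these pairs by more economical sets.

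**Proposition 3.1.** *Let $x\in\Pi(\mathcal M)$, $x(N)\le K$ and $0<s<1$. There are a partition $\mathcal C$ of $N$ and a vector $0\le x'\le x$, with $x'(C)\le1$ for all $C\in\mathcal C$, that have the following property. If $R'=R(sx')$ and $D$ is the union of those sets $R'\cap C$ that have exactly two elements, then*

$$\mathbb E\,\nu(R_s)\le \mathbb E\,\nu(D)+O\!\left(\frac{s^2K}{\ln(1/s)}\right),$$

*where the implied constant is absolute.*

**Proof.** Put $\delta=1/\ln(1/s)$ and note that $\sqrt s\le\delta$.

(a) *Choice of a scale.* Let $\varphi_f(t)=\Pr(f\in\operatorname{sp}R_t)$ and $\Theta(t)=\sum_fx_f\varphi_f(t)$. Since $0\le\Theta(t)\le tK$,

$$\int_s^{\sqrt s}\frac{t\Theta'(t)-\Theta(t)}{t^2}\,dt=\Big[\frac{\Theta(t)}t\Big]_s^{\sqrt s}\le K.$$

So some $t\in[s,\sqrt s]$ satisfies $t\Theta'(t)-\Theta(t)\le2\delta tK$. Fix this $t$, evaluate $\varphi_f$ and $\varphi_f'$ there, and put

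$$\Delta_f=t\varphi_f'-\varphi_f+\varphi_f^2.$$

Proposition 1.1(iv) with $u_f=x_f\varphi_f$ gives $\sum_f x_f\varphi_f^2\le2t^2K$. Hence

$$\sum_fx_f(\Delta_f+\varphi_f^2)\le6\delta tK. \tag{3.1}$$

(b) *Pivotal probabilities are close to 0 or 1.* This step is in the spirit of Friedgut, Kalai and Naor [9]. Fix $f$ and put

$$p_j=tx_j,\qquad\kappa_j=\Pr\big(f\in\operatorname{sp}(R_t+j)\setminus\operatorname{sp}(R_t-j)\big),\qquad\bar\kappa_j=(1-p_j)\kappa_j .$$

Thus $\bar\kappa_j=\Pr(f\in\operatorname{sp}(R_t+j)\setminus\operatorname{sp}R_t)$, and Russo's formula gives $t\varphi_f'=\sum_j p_j\kappa_j$.

Let $W_i$ be the weight at level $i$ in the orthogonal expansion of the monotone function $\mathbf 1(f\in\operatorname{sp}R_t)$ under the product measure. The standard identities are

$$\sum_{i\ge1}W_i=\varphi_f(1-\varphi_f),\qquad\sum_{i\ge1}iW_i=\sum_jp_j(1-p_j)\kappa_j,\qquad W_1=\sum_jp_j(1-p_j)\kappa_j^2 .$$

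Since $i\le2(i-1)$ for $i\ge2$, they give

$$\sum_jp_j(1-p_j)\kappa_j(1-\kappa_j)=\sum_{i\ge2}iW_i\le2\Delta_f-2\sum_jp_j^2\kappa_j .$$

Adding $\sum_j p_j^2\kappa_j$ to both sides yields $\sum_jp_j\kappa_j(1-\bar\kappa_j)\le2\Delta_f$. In particular $\Delta_f\ge0$. With $U_f=\{j:\kappa_j>1/2\}$ we obtain

$$\sum_{j\notin U_f}p_j\kappa_j\le4\Delta_f,\qquad\sum_{j\in U_f}p_j(1-\bar\kappa_j)\le4\Delta_f,\qquad x(U_f)\le2\varphi_f'. \tag{3.2}$$

(c) *The element $f$ is seldom spanned without $U_f$.* Let $\psi_f(a)=\Pr(f\in\operatorname{sp}(R_a\setminus U_f))$. For $j\in U_f$, consider the event that $R_t\cap U_f=\{j\}$ and $f\in\operatorname{sp}(R_t)\setminus\operatorname{sp}(R_t-j)$. Its probability is at least $p_j(\kappa_j-t\,x(U_f))$.

These events are disjoint, and on each of them $f$ is spanned by $R_t$ but not by $R_t\setminus U_f$. By (3.2),

$$\psi_f(t)\le\varphi_f-t\varphi_f'+4\Delta_f+4(t\varphi_f')^2=\varphi_f^2+3\Delta_f+4(t\varphi_f')^2 .$$

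If $\Delta_f\le\varphi_f$, then $t\varphi'_f\le2\varphi_f$. Otherwise $\psi_f(t)\le\varphi_f<\Delta_f$. In both cases $\psi_f(t)\le17(\Delta_f+\varphi_f^2)$.

The union of $\lfloor t/s\rfloor$ independent copies of $R_s$ is stochastically contained in $R_t$, so

$$1-(1-\psi_f(s))^{\lfloor t/s\rfloor}\le\psi_f(t).$$

If $\varphi_f\le1/2$, this implies $\psi_f(s)\le4(s/t)\psi_f(t)$. The elements with $\varphi_f>1/2$ have total $x$-weight at most $2tK$. By Proposition 1.1(iv) they contribute at most $2stK+s^2K$ to $\sum_f x_f\psi_f(s)$. Together with (3.1), this gives

$$\sum_fx_f\psi_f(s)=O(\delta sK). \tag{3.3}$$

(d) *The partition.* Draw $Q$ with the distribution of $R_t$. Let $\mathcal C$ consist of $\operatorname{sp}Q$ and the parallel classes of $\mathcal M/Q$, and let $C_f$ be the class containing $f$. Take $x'$ from Proposition 1.1(iii) with $J=Q$. Every class has rank at most one in $\mathcal M/Q$, so $x'(C)\le1$. In the notation of (b), $\Pr(j\in C_f)\ge\bar\kappa_j$. Hence (3.2) gives

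$$\mathbb E\,x(U_f\setminus C_f)\le4\Delta_f/t. \tag{3.4}$$

Draw $R=R_s$ independently of $Q$, and couple $R'\subseteq R$ element by element. By Proposition 1.1(i), $\nu(R)-\nu(D)$ is at most the number of elements $f$ of the following three kinds.

1. $f\in\operatorname{cyc}(R)\setminus R'$. By Proposition 1.1(iv) with $u=x-x'$, the expected number is at most $s(s\,\mathbb E|Q|+s^2K)\le2\delta s^2K$.

2. $f\in R'$ and $|R'\cap C_f|\ge3$. Since $x'(C_f)\le1$, the expected number is at most $s^3K$.

3. $f\in\operatorname{cyc}(R')$ and $R'\cap C_f=\{f\}$. Then $f\in\operatorname{sp}(R\setminus C_f)$, an event that, given $Q$, is independent of $f\in R'$. It implies that $f\in\operatorname{sp}(R\setminus U_f)$ or that $R$ meets $U_f\setminus C_f$. By (3.1), (3.3) and (3.4), the expected number is at most
$$\sum_fsx_f\big(\psi_f(s)+4s\Delta_f/t\big)=O(\delta s^2K).$$

These expectations include the choice of $Q$, so some fixed $Q$ satisfies the claim. ∎

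The next proposition uses the optimization argument of Motzkin and Straus [13].

**Proposition 3.2.** *Let $\sim$ be a random equivalence relation on a finite set $C$. For a probability vector $w$ on $C$, put $q(w)=\sum_{j\ne f}w_jw_f\Pr(j\sim f)$, the sum being over ordered pairs. For every $w$ and every integer $L\ge2$ there is a set $Y\subseteq C$ with $1\le|Y|\le L$ and*

$$\mathbb E\big[\,|Y|-\text{number of equivalence classes meeting }Y\,\big]\ge(1-1/L)\,q(w)\,|Y|.$$

**Proof.** The empirical distribution $\hat w$ of $L$ independent draws from $w$ satisfies $\mathbb Eq(\hat w)=(1-1/L)q(w)$. Let $u$ maximize $q$ among probability vectors with at most $L$ positive entries, and let $Y$ be its support. Then $q(u)\ge(1-1/L)q(w)$.

By stationarity, $\sum_{f\ne j}u_f\Pr(j\sim f)$ takes the same value for all $j\in Y$, and this value must be $q(u)$. Sum over $j\in Y$. With $B$ ranging over the equivalence classes that meet $Y$, we get

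$$q(u)|Y|=\mathbb E\sum_B(|B\cap Y|-1)\,u(B)\le \mathbb E\sum_B(|B\cap Y|-1).\qquad∎$$

**Proposition 3.3.** *In Proposition 3.1, suppose that $(\mathcal M,x)$ is a $(k,K)$-pair and that $s^2K\le2(1-1/L)k$ for an integer $L\ge2$. Then $\mathbb E\,\nu(D)\le\sqrt{Lk}+2s^4K$.*

**Proof.** The random sets $D_C=D\cap C$ are mutually independent. We replace them one at a time by new independent random sets $X_C\subseteq C$, ignoring classes with $x'(C)=0$.

When class $C$ is treated, let $H_C$ be the union of the current sets in all other classes. For $S\subseteq C$ we have $\nu(H_C\cup S)=\nu(H_C)+\nu_{H_C}(S)$. Write $j\sim f$ if $j=f$ or if $j$ and $f$ are parallel nonloops of $\mathcal M/H_C$. Put $\mu=x'(C)\le1$, and let $w$ be the restriction of $x'/\mu$ to $C$.

For distinct $j,f\in C$ we have $\Pr(D_C=\{j,f\})\le s^2x'_jx'_f$ and

$$\nu_{H_C}(\{j,f\})\le\mathbf 1(j\sim f)+|\{j,f\}\cap\operatorname{sp}H_C|.$$

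Therefore

$$\mathbb E\,\nu_{H_C}(D_C)\le\tfrac12s^2\mu^2q(w)+s^2\,\mathbb E\,x'(C\cap\operatorname{sp}H_C).$$

Take $Y$ from Proposition 3.2; it depends only on the distribution of $H_C$. Independently of everything else, let $X_C=Y$ with probability

$$\frac{s^2\mu^2}{2(1-1/L)|Y|},$$

and let $X_C=\emptyset$ otherwise. Then $\mathbb E\,\nu_{H_C}(X_C)\ge\frac12s^2\mu^2q(w)$. So the replacement lowers the expected nullity by at most $s^2\,\mathbb E\,x'(C\cap\operatorname{sp}H_C)$.

Let $X=\bigcup_C X_C$. Every $H_C$ is contained in $D\cup X$. Since $\sum_C x'(C)^2\le K$, both $D$ and $X$ have expected size at most $s^2K$. Summing over the classes gives

$$\mathbb E\nu(D)\le \mathbb E\nu(X)+s^2\,\mathbb E\,x(\operatorname{sp}(D\cup X))\le \mathbb E\nu(X)+2s^4K .$$

Finally, $\mathbb E|X|\le s^2K/(2(1-1/L))\le k$, and $|X|$ is a sum of independent terms bounded by $L$. Its variance is therefore at most $Lk$. The girth assumption gives $\nu(X)\le\max(|X|-k,0)$, so $\mathbb E\nu(X)\le\sqrt{Lk}$. ∎

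**Theorem 3.1.** *There is $c=c(\varepsilon)$ such that, on instances of type $(k,K)$ with $k\ge c\ln2P$ and $K\ge ck$,*

$$Z^{\rm R}\ge(1-\varepsilon)\sqrt{2\lambda}\;Z.$$

*If $z$ is linear, then also $Z\ge(1-\varepsilon)\sqrt{2\lambda}\,Z^{\rm LP}$.*

**Proof.** Put $s=(1-\eta)\sqrt{2\lambda}$ and $L=\lceil1/\eta\rceil$. By Propositions 3.1 and 3.3, every $(k,K)$-pair satisfies

$$\mathbb E\nu(R_s)\le\sqrt{Lk}+O\big(k/\ln(1/s)\big).$$

For large $c$ this is at most $\eta k/4$, and also $1-e^{-s}\ge(1-\eta)s$. Apply Proposition 2.2. ∎

## 4. Fractional solutions with small coordinates

For these solutions we can determine the exact scaling factor at every $\lambda$. The idea is that a sample with large nullity forces the spans of many samples to share a large set of small rank.

**Theorem 4.1.** *For each $\lambda\in(0,1)$ there is $c=c(\lambda,\varepsilon)$ with the following property. Consider an instance of type $(k,K)$ with $k=\lambda K\ge c\ln2P$, and a point $x\in\Pi_K$ whose coordinates are at most $1/c$. Then for $b\le(1-\varepsilon)\sigma(\lambda)$,*

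$$\mathbb E\big[z(R_b)\,\mathbf 1(R_b\text{ feasible})\big]\ge(1-\varepsilon)\,\mathbb E\,z(R_b).$$

**Proof.** By Proposition 2.2(i), it suffices to show that $s=(1-\eta)\sigma(\lambda)$ is safe for each $(\mathcal M_p,x)$. Fix $p$, and put $\mathcal M=\mathcal M_p$, $R=R_s$ and $\alpha=1-e^{-s}$.

We first recall the correlation gap bound [2, 3]. For a point $y$ of any matroid polytope, the function $h(t)=\mathbb E\,r(R(ty))$ satisfies

$$h'(t)\ge y(N)-\mathbb E\,y(\operatorname{sp}R(ty))\ge y(N)-h(t).$$

Hence $R(sy)$ has expected nullity at most $(s-\alpha)y(N)$.

For $J\subseteq N$ put $I(J)=r(J)+r(R)-r(J\cup R)$. Apply the preceding bound to $x'$ in (1.3). Since $x(N)-x'(N)\le\min(r(J),K)$ and $s-\alpha=(1-\alpha)g(s)$, we obtain

$$\mathbb E\,I(J)\le\alpha\min(r(J),K)+(1-\alpha)g(s)K. \tag{4.1}$$

Changing one element of $R$ changes $I(J)$ by at most one. By the Efron–Stein inequality, $I(J)$ has variance at most $K$.

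Suppose that $s$ is not safe. Put $\beta=\eta\lambda/8$ and $J_0=\{f:\Pr(f\in\operatorname{sp}R)\ge\beta\}$. Proposition 1.1(ii) gives $\mathbb E\,x(\operatorname{sp}R)>2\beta K$. Thus $x(J_0)\ge\beta K$, and so $|J_0|\ge c\beta K$.

Given $J_i\subseteq J_0$, with probability at least $\beta/2$ the set $J_i\cap\operatorname{sp}R$ has at least $\beta|J_i|/2$ elements. By Chebyshev's inequality, $I(J_i)$ exceeds its mean by $2\sqrt{K/\beta}$ with probability at most $\beta/4$. By (1.3) and (4.1), some outcome $J_{i+1}=J_i\cap\operatorname{sp}R$ therefore satisfies

$$|J_{i+1}|\ge\tfrac\beta2|J_i|,\qquad r(J_{i+1})\le\alpha\min(r(J_i),K)+(1-\alpha)g(s)K+2\sqrt{K/\beta}.$$

After $m\ge1$ steps,

$$|J_m|\ge(\beta/2)^mc\beta K,\qquad r(J_m)\le(g(s)+\alpha^m)K+2e\sqrt{K/\beta}.$$

Since $g(s)<\lambda$, we can choose $m$, and then $c$, so that $r(J_m)<k\le|J_m|$. This contradicts the girth assumption. ∎

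## 5. Worst case examples

Fix a rational $\lambda\in(0,1)$ and an integer $m$ for which $\lambda m$ is an integer. In both constructions below, each index $p$ determines a partition of $N$ into $K$ classes, some possibly empty. The classes are grouped into $K/m$ *blocks*, and those of each block are numbered by $\mathbb Z_m$. Classes numbered $0,\dots,\lambda m-1$ are *void*, so there are $k=\lambda K$ void classes in all.

A set $S$ is independent in $\mathcal M_p$ if

$$|S|\le k+\text{the number of nonvoid classes that }S\text{ meets}. \tag{5.1}$$

Thus $\mathcal M_p$ is the union of a uniform matroid of rank $k$ and a partition matroid, as in [11]. The instance has type $(k,K)$, and every matroid has rank at most $K$.

**Proposition 5.1.** *Let $S$ be feasible with $|S|=sK$. Suppose that for each $a\in\mathbb Z_m$, if $p$ and one of its blocks are chosen uniformly, then $S$ meets class $a$ of that block with probability at most $1-e^{-s}+\theta$. Then $g(s)\le\lambda+e\theta$.*

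**Proof.** Averaging (5.1) over $p$ gives $s\le\lambda+(1-\lambda)(1-e^{-s})+\theta$. Equivalently, $(1-\lambda)e^{-s}\le1-s+\theta$. Multiply by $e^s\le e$. ∎

**Theorem 5.1.** *For every rational $\lambda\in(0,1)$ and $\varepsilon>0$ there is $P$ for which there are instances of type $(k,K)$ with $P$ matroids, $k=\lambda K$ arbitrarily large, $z(S)=|S|$, and*

$$Z\le(1+\varepsilon)\,\sigma(\lambda)\,Z^{\rm LP}.$$

*These instances have an optimal fractional solution whose coordinates are at most $\varepsilon$.*

**Proof.** Let $\ell$ be a multiple of $m$, and let $N=\{1,\dots,K/m\}\times\{1,\dots,\ell\}$. Take one matroid for each map $h:\{1,\dots,\ell\}\to\mathbb Z_m$ with equal fibres. In this matroid, $(i,j)$ lies in class $h(j)$ of block $i$. The number of matroids does not depend on $K$.

The vector with all coordinates $m/\ell$ gives each class weight one. It therefore lies in $\Pi_K$, and $Z^{\rm LP}=K$.

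A fixed set of $j$ elements in one block meets a given class with probability

$$\pi_j=1-\binom{\ell-\ell/m}{j}\Big/\binom\ell j,$$

which is nondecreasing and concave in $j$. For $|S|=sK\le K$, the probability in Proposition 5.1 is thus at most $\pi_{\lceil sm\rceil}$. As $\ell\to\infty$ and then $m\to\infty$, this tends to $1-e^{-s}$ uniformly for $s\in[0,1]$. So $\theta$ and $m/\ell$ can be made arbitrarily small, and the claim follows from the continuity of $\sigma$. ∎

This example shows that the factor $\sigma(\lambda)$ in Theorem 4.1 cannot be raised. To obtain the same limit for all polynomial-time heuristics, we adapt Feige's reduction for maximum coverage [6].

A *label cover instance* consists of a $d$-regular bipartite graph $(U,V,E)$ and a map $\pi_f:A\to\Sigma$ for each edge $f$. A labeling assigns an element of $A$ to each vertex in $U$ and an element of $\Sigma$ to each vertex in $V$. It *satisfies* $f=(u,v)$ if $\pi_f$ maps the label of $u$ to the label of $v$.

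For every $\delta>0$ there are constant $d$, $A$ and $\Sigma$ for which it is NP-hard to distinguish the following cases [6, 14].

- (Y) Some labeling satisfies all edges.
- (N) No labeling satisfies more than a fraction $\delta$ of the edges.

The usual statement has different constant degrees $d_U$ and $d_V$ on the two sides. To equalize them, take $d_U$ copies of each vertex of $U$ and $d_V$ copies of each vertex of $V$, and join all copies of adjacent vertices. This preserves both cases.

**Theorem 5.2.** *For every rational $\lambda\in(0,1)$ and $\varepsilon>0$ there is $P$ such that, for every $k_0$, the following problems are NP-hard on explicitly given instances of type $(k,K)$ with $P$ matroids and $k=\lambda K\ge k_0$:*

(i) *for $z(S)=|S|$, distinguishing $Z=K$ from $Z\le(1+\varepsilon)\sigma(\lambda)K$;*

(ii) *for a coverage function $z$, distinguishing $Z=1$ from $Z\le(1+\varepsilon)(1-e^{-\sigma(\lambda)})$.*

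*Here $\varepsilon$ is taken small enough that the alternatives exclude each other.*

**Proof.** Start with a label cover instance, and note that $|U|=|V|$. All tuples below are indexed by $\mathbb Z_m$.

An *$i$-question* is a tuple whose $i$th entry is in $U$ and whose other entries are in $V$. An *answer* to it gives a label to each entry. There are $K=m|V|^m$ questions. Let $N$ be the set of all pairs consisting of a question and an answer to it.

A *test* is a tuple of edges $f_j=(u_j,v_j)$, $j\in\mathbb Z_m$. It contains one $i$-question for each $i$, namely $(v_j)_j$ with $v_i$ replaced by $u_i$. The *image* of an answer to this question is the element of $\Sigma^m$ obtained by applying $\pi_{f_i}$ to its $i$th entry.

Partition $E$ into $d$ perfect matchings. An index $p$ consists of a tuple $(F_j)_j$ of these matchings and a map $h:\Sigma^m\to\mathbb Z_m$. The number of indices, $P=d^m m^{|\Sigma|^m}$, is constant.

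The blocks of $p$ are the tests in $\prod_jF_j$, and every question lies in exactly one of them. An answer to an $i$-question is placed in that block, in the class numbered $i+h(\text{image})$. This defines the matroids. By taking disjoint copies of the graph we may assume $k\ge k_0$.

For (ii), let $z(S)$ be the fraction of all $PK$ classes, void ones included, that $S$ meets.

*Case* (Y). Answer every question according to a labeling that satisfies all edges. In each test the $m$ images coincide. The resulting $K$ elements therefore meet each class of each partition exactly once. They form a feasible set, of value $K$ in (i) and $1$ in (ii).

*Case* (N). Let $S$ be feasible with $|S|=sK$, so that $s\le1$. A uniform block of a uniform index is a uniform test $\tau$, independent of $h$. Let $n_\tau$ be the number of elements of $S$ that answer questions of $\tau$. The $i$-question of $\tau$ is uniform among all $i$-questions, so $\mathbb En_\tau=sm$.

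Call $\tau$ *bad* if $n_\tau>L$, or if two elements of $S$ that answer different questions of $\tau$ have the same image. We claim that

$$\Pr(\tau\text{ is bad})\le m/L+m^2L^2\delta. \tag{5.2}$$

The first term comes from Markov's inequality. For the second, choose for each question a uniformly random answer among those in $S$, or an arbitrary answer if there is none. Fix $i\ne j$, and condition on these choices and on all edges of $\tau$ except $f_i$.

The $i$-question now depends only on $u_i$, and the $j$-question only on $v_i$. The $i$th entries of their chosen answers therefore define a labeling, and the two images agree only if this labeling satisfies $f_i$. This has probability at most $\delta$. On the other hand, if $\tau$ is bad and $n_\tau\le L$, then some two of its chosen answers have equal images with probability at least $L^{-2}$. This proves (5.2).

If $\tau$ is not bad, elements of $S$ on $\tau$ with the same image lie in the same class, and distinct images receive independent uniform classes. A given class is then met with probability at most $1-(1-1/m)^{n_\tau}$. By Jensen's inequality, the probability in Proposition 5.1 is at most

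$$1-(1-1/m)^{sm}+m/L+m^2L^2\delta .$$

Given $\theta>0$, choose $m$, then $L$, and then $\delta$, so that this is at most $1-e^{-s}+\theta$ for all $s\in[0,1]$. We obtain $g(s)\le\lambda+e\theta$, and in (ii) also $z(S)\le1-e^{-s}+\theta$. Both claims follow for sufficiently small $\theta$. ∎

## 6. Conclusions

Consider guarantees for (1.1) that depend only on $\lambda=k/K$ and must hold for every fixed $P$ once $k$ is large. Unless NP = RP, the best such guarantee in randomized polynomial time lies between $1-e^{-\sqrt\lambda}$ and $1-e^{-\sigma(\lambda)}$, and it equals $(1+o(1))\sqrt{2\lambda}$ as $\lambda\to0$. In this regime the exponent $k$ in (1.2) can be replaced by about $\sqrt{2kK}$, and by nothing asymptotically larger.

Two questions remain. First, we do not know whether Theorem 4.1 holds without the bound on the coordinates. If it does, then $1-e^{-\sigma(\lambda)}$ is the exact threshold for every $\lambda$. Second, our analysis requires $\log P$ to be small compared with $k$. It would be interesting to know how the best guarantee changes when $P$ grows beyond this range.

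## References

[1] N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S.M. Weinberg and Q. Zhang, "A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions", arXiv:2411.11741.

[2] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint", *SIAM Journal on Computing* 40 (2011) 1740–1766.

[3] C. Chekuri, J. Vondrák and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes", *SIAM Journal on Computing* 43 (2014) 1831–1879.

[4] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem", *Discrete Applied Mathematics* 7 (1984) 251–274.

[5] Y. Cong and Y. Zhao, "Integrality-gap bounds for weighted matchoids and matroid intersection", arXiv:2609.21477.

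[6] U. Feige, "A threshold of $\ln n$ for approximating set cover", *Journal of the ACM* 45 (1998) 634–652.

[7] M. Feldman and J. Ward, "Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy", arXiv:2602.08473.

[8] M.L. Fisher, G.L. Nemhauser and L.A. Wolsey, "An analysis of approximations for maximizing submodular set functions – II", *Mathematical Programming Study* 8 (1978) 73–87.

[9] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels", *Advances in Applied Mathematics* 29 (2002) 427–437.

[10] M. Hajiaghayi and D. Mittal, "Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection", arXiv:2612.07662.

[11] E. Husić, Z.K. Koh, G. Loho and L.A. Végh, "On the correlation gap of matroids", arXiv:2209.09896.

[12] J. Lee, M. Sviridenko and J. Vondrák, "Submodular maximization over multiple matroids via generalized exchange properties", *Mathematics of Operations Research* 35 (2010) 795–806.

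[13] T.S. Motzkin and E.G. Straus, "Maxima for graphs and a new proof of a theorem of Turán", *Canadian Journal of Mathematics* 17 (1965) 533–540.

[14] R. Raz, "A parallel repetition theorem", *SIAM Journal on Computing* 27 (1998) 763–803.

[15] A. Schrijver, *Combinatorial optimization: Polyhedra and efficiency* (Springer, Berlin, 2003).

[16] N. Singer and T. Thiery, "Submodular maximization over many matroids via ordered local search", arXiv:2607.00843.

[17] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error", *Combinatorics, Probability and Computing* 9 (2000) 465–479.
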